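# A Short Proof that PExact = Exact Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gavinsky and Owshanko proved that a concept class which is efficiently learnable from randomly drawn counterexamples (the PExact model) is also efficiently learnable from adversarial ones (the Exact model). This holds even if the adversary sees all of the learner's coins in advance.

We give a shorter proof of this theorem. The new learner is a single loop with no parameters, and its analysis consists of one averaging argument and one union bound.

## 1 Introduction

This paper concerns Bshouty's *Probably Exact* (PExact) model [4], which is intermediate between the Exact model of Angluin [2] and the PAC model of Valiant [10]. A PExact learner asks equivalence queries, and its counterexamples come from a fixed unknown distribution.

We give a simpler proof of the theorem of Gavinsky and Owshanko [7] that PExact = offline-Exact learning, where *offline* means that the teacher knows the learner's coins beforehand. Like theirs, the proof covers randomized learners and countably infinite domains, and it needs no advance bound on the target size or on the counterexample length.

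Earlier, Bshouty, Jackson and Tamon [6] had proved that PExact = Exact for deterministic learners. They also separated PExact from PAC, assuming that one-way functions exist. Bshouty and Gavinsky [5] showed that allowing a negligible final error (the PAExact model) gives exactly PAC learning. The resulting picture is

$$\text{offline-Exact}=\text{Exact}=\text{PExact}\quad\Longrightarrow\quad\text{PAExact}=\text{PAC}.$$

Recent work of Braverman et al. [3] on random and ordered counterexamples bounds the number of queries of proper learners, whereas the issue here is running time. We know of no later proof of the theorem of [7]. We have not seen the separate manuscript of Gavinsky that is cited there.

The proof in [7] passes through an auxiliary model, OExact. It maintains a pool of copies of the learner, discards copies that run too long, and restarts with a doubled pool when necessary. Its analysis shows that most copies complete a *whole run* successfully, for every target and every ordered set, and charges each counterexample to the copies that receive it. This is done for finite domains and classes, and a further lemma extends it to infinite ones.

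We apply the union bound to a *single prediction* instead. Whether a majority vote gets one prediction right is a question about a finite list of examples, in which neither the target nor the learner's time bound appears. So there is nothing to guess by doubling, no pool to maintain, no charging argument, no union bound over targets, and no passage from finite to infinite domains. The auxiliary model is not needed either.

Several ingredients are borrowed. Geometric weights, answering with the earliest stored counterexample, majority voting and a union bound over lists all appear in [7]. Amplifying until one random string works for all inputs is Adleman's argument [1]. Running a fresh copy of a learner in each round is a known defense against adaptive adversaries (see [8]). Testing a learner at a random position of a sequence is familiar from online-to-batch conversions (see [9]). Our contribution is the reduction to a single prediction and the algorithm it permits.

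## 2 Preliminaries

The domain $X$ is a finite or infinite set of binary strings, and the target $t:X\to\{0,1\}$ belongs to a known class $C$. An *example* is a pair $(x,y)\in X\times\{0,1\}$. A learner asks a query by writing down a hypothesis $h$. As in [7], $h$ need not belong to $C$, but $h(x)$ must be computable in time polynomial in $|h|+|x|$.

In the ***Exact*** model, the teacher answers "Equivalent" if $h=t$, and otherwise returns any $x$ with $h(x)\ne t(x)$. In the ***offline-Exact*** model, the teacher also knows all of the learner's past and future coins.

In the ***PExact*** model, a distribution $D$ on $X$ is fixed in advance. The teacher answers "Equivalent" if $\Pr_D[h(x)\ne t(x)]=0$. Otherwise it draws $x$ from $D$ conditioned on $h(x)\neq t(x)$.

The ***random-PExact*** model [5] also allows hypotheses $h(x;r)$ that use a uniformly random bit string $r$. Put $e_h(x)=\Pr_r[h(x;r)\ne t(x)]$. The teacher answers "Equivalent" if $e_h$ vanishes on the support of $D$. Otherwise it returns $x$ with probability proportional to $D(x)e_h(x)$.

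A class is *learnable* in a model if some learner succeeds with probability at least $1-\delta$, in time polynomial in $size(t)$, $\log(1/\delta)$ and the length of the longest counterexample. Precisely, there must be a polynomial $q$ such that, for every target, teacher and $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. For every $b$, within $q(size(t),b,\log(1/\delta))$ steps the learner receives either "Equivalent" or a counterexample longer than $b$. Logarithms are to base 2.

Suppose that $C$ is PExact learnable. Taking $\delta=1/50$ gives an algorithm $A$ and a polynomial $p$, with positive integer coefficients, that have the following property. It is all that we use about $A$.

> $(*)$ If $t\in C$ and $D$ is supported on points of length at most $b$, then with probability at least $49/50$, $A$ receives "Equivalent" within $p(size(t),b)$ steps.

We need one elementary inequality.

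**Fact 1** *If $k$ independent events each have probability at most $1/16$, then the probability that at least half of them occur is at most $2^{-k}$.*

**Proof:** There are at most $2^k$ sets of at least $k/2$ events. The events of any one such set all occur with probability at most $16^{-k/2}=4^{-k}$. ■

## 3 The Learning Algorithm

Let $S$ be a list of $n-1$ examples. A *replay* on $S$ runs $A$ from the start, with fresh coins, for at most $n$ steps. Each query is answered with the first point of $S$ that it mislabels. As soon as a query mislabels nothing in $S$, the replay stops and outputs that query. If this never happens, it outputs the constant $0$.

The learner $ALG$, shown in Figure 1, always queries the majority of replays on the counterexamples it has received.

```
ALG   (S is initially the empty list)
For n = 1, 2, 3, ...
  1. Run n(n+2) independent replays on S.
  2. Query H_n, the pointwise majority of their outputs (ties give 0).
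  3. If the answer is "Equivalent", stop.
     If it is a point x, append (x, 1 - H_n(x)) to S.
```

Figure 1: The learning algorithm

Call a list of $n$ examples *predictable* if a replay on its first $n-1$ examples mislabels the last one with probability at most $1/16$. We show that every long list labeled by a target has a predictable prefix, and that the majority is right on predictable lists. Since the majority is wrong on each counterexample, the list of counterexamples cannot become long.

**Lemma 2** *Let $t\in C$ and let $T\ge p(size(t),b)$ be an integer. Let $x_1,\dots,x_{51T}$ be points of length at most $b$, not necessarily distinct, labeled by $t$. Then for some $n>T$, the first $n$ examples form a predictable list.*

**Proof:** Put $\varepsilon=1/(50T)$. Let $D$ be the distribution of $x_i$ when the index $i\in\{1,\dots,51T\}$ is drawn with probability proportional to $\varepsilon^i$. We may think of the PExact teacher for $D$ as drawing an index at which the query errs. If $i$ is the least such index, then, whatever happened earlier, it is drawn with probability at least

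$$\frac{\varepsilon^i}{\varepsilon^i+\varepsilon^{i+1}+\cdots}=1-\varepsilon. \tag{1}$$

Run $A$ against this teacher for at most $T$ steps. Independently, choose $n$ uniformly from $\{T+1,\dots,51T\}$. At most $T$ indices are drawn during the run, so each of the following events has probability at most $1/50$:

- (a) $A$ does not receive "Equivalent" (by $(*)$).
- (b) Some drawn index is not the least one at which its query errs (by (1)).
- (c) $n$ is one of the drawn indices (there are $50T$ choices for $n$).

Suppose that none of them occurs. Let $h$ be the first query that is correct on $x_1,\dots,x_{n-1}$. It exists because the last query is correct on every $x_i$. Each query before $h$ was answered with its first error, which lies among $x_1,\dots,x_{n-1}$. Since $n>T$, a replay on the first $n-1$ examples that uses the same coins as $A$ follows this run and outputs $h$. Moreover, $h$ is correct on $x_n$. Otherwise $n$ would be the least index at which $h$ errs, and so it would have been drawn.

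Thus, averaged over $n$, the replay mislabels $x_n$ with probability at most $3/50<1/16$. Some value of $n$ does at least as well as the average. ■

Next we turn to the majority vote. Think of the coins of all rounds as tossed in advance. Call round $n$ *reliable* if, for every predictable list of $n$ examples whose points are shorter than $n$, the majority that this round would build from the first $n-1$ examples labels the last one correctly. Reliability depends only on the coins of round $n$. It does not depend on the target or the teacher.

**Lemma 3** *Round $n$ is reliable with probability at least $1-2^{-n}$.*

**Proof:** There are fewer than $2^n$ points shorter than $n$, so there are fewer than $2^{n(n+1)}$ lists to consider. By Fact 1, the majority fails on any one of them with probability at most $2^{-n(n+2)}$. A union bound gives the claim. ■

The theorem now follows.

**Theorem 4** *PExact = offline-Exact learning.*

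**Proof:** Let $C$ be PExact learnable, and put $L=\lceil\log(1/\delta)\rceil$. By Lemma 3, all rounds $n>L$ are reliable, except with probability at most $\sum_{n>L}2^{-n}\le\delta$. Fix coins for which they are all reliable. Now take any target $t$, any teacher and any $b$, all of which may depend on these coins, and put

$$T=\max\{p(size(t),b),\ b,\ L\}.$$

Suppose that the first $51T$ answers are counterexamples $x_1,\dots,x_{51T}$ of length at most $b$. The labels that $ALG$ stores are those of $t$. By Lemma 2, some prefix of length $n>T$ is predictable. Its points are shorter than $n$ and round $n$ is reliable, so $H_n(x_n)=t(x_n)$. But $x_n$ is a counterexample to $H_n$, a contradiction.

Hence within $51T$ rounds, $ALG$ receives "Equivalent" or a counterexample longer than $b$. Until then it performs $O(T^3)$ replays. Each simulates $O(T)$ steps of $A$ and evaluates $O(T)$ hypotheses of length $O(T)$ on $O(T)$ points of length at most $b$. The total time is therefore polynomial in $T$. Each $H_n$ is a majority of polynomially many such hypotheses, so it can be evaluated efficiently. Thus $C$ is offline-Exact learnable.

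Conversely, an offline-Exact learner is in particular an Exact learner. An Exact learner is a PExact learner, as observed in [6]: a PExact teacher returns only true counterexamples, and it departs from the rules of the Exact model only by possibly answering "Equivalent" early. ■

The proof gives the cycle PExact $\Rightarrow$ offline-Exact $\Rightarrow$ Exact $\Rightarrow$ PExact, and with it the second result of [7].

**Corollary 5** *Exact = offline-Exact learning.*

## 4 Handling the Random Model

The extension to random hypotheses in [7] follows in the same way. Let $A$ satisfy $(*)$ in the random-PExact model. Assume, as in [7], that for each hypothesis $h$ of $A$ and each point $x$ we can efficiently decide whether $h(x;r)$ depends on $r$.

Say that $h$ *mislabels* $(x,y)$ if $h(x;r)\ne y$ for some $r$. This can be tested efficiently, since it means that either $h(x;r)$ depends on $r$ or $h(x;0\cdots0)\ne y$. Define replays with this meaning of the word, and let a replay that stops at $h$ output the deterministic hypothesis $h(\cdot\,;0\cdots0)$.

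**Lemma 6** *Lemma 2 holds for these replays.*

**Proof:** Only finitely many hypotheses can be written in $T$ steps. So some $\lambda\in(0,1]$ is a lower bound on all their nonzero values $e_h(x_i)$. Give index $i$ the weight $(\lambda\varepsilon)^i$ in place of $\varepsilon^i$.

Let $i$ be the least index with $e_h(x_i)>0$. For $d\ge1$, the probability of drawing $i+d$ is at most $(\lambda\varepsilon)^d/\lambda\le\varepsilon^d$ times that of drawing $i$. So the bound (1) still holds. The remainder of the proof applies verbatim, with "$h$ is correct on $x$" meaning $e_h(x)=0$, which implies $h(x;0\cdots0)=t(x)$. ■

**Theorem 7** *If $C$ has an efficient random-PExact learner that satisfies the assumption above, then $C$ is offline-Exact learnable.*

**Proof:** Replays are still efficient and output deterministic hypotheses, and they do not use $\lambda$. Lemma 3 is unchanged, so the proof of Theorem 4 applies with Lemma 6 in place of Lemma 2. ■

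## 5 Conclusions and Open Problems

We have derived the equivalences of [7] from the fact that a long list of examples has a predictable prefix. The resulting learner is not told $p$, $size(t)$, $b$ or even $\delta$. We close with two variations that the proofs above do not need.

*Running time.* We chose Figure 1 for simplicity, and it simulates $O(T^4)$ steps of $A$. This can be reduced when $\delta$ is given. Encode each example $(x,y)$ in self-delimiting form with $2|x|+3$ bits, and use $3m+L+1$ replays when $S$ occupies $m$ bits. Let the $i$-th replay use the same coins in every round. It can then be resumed instead of restarted, because appending to $S$ changes none of its earlier answers.

By Fact 1, the majority is right on all predictable lists whose last point is shorter than the encoding of the preceding examples, except with probability at most $\sum_{m\ge1}2^{2m+1}2^{-(3m+L+1)}\le\delta$. The proof of Theorem 4 then works with $T=\max\{p(size(t),b),b\}$, since $m\ge3T>b$ in every round $n>T$. For $b\ge1$, this simulates $O(T(Tb+L))$ steps of $A$ in total. When $p(size(t),b)\ge b$, that count is within the bound $O((L+T(size(t)+b))^2)$ stated in [7].

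*Teachers with no longest answer.* A time bound in terms of $b$ does not force a run to halt if the counterexamples grow without limit. If the models are taken to require halting in that case too, let $ALG$ also query, in round $n$, the $n$-th string in order of length as a hypothesis, and ignore the counterexample. Some hypothesis equals $t$, because $A$ must then succeed under a distribution of full support. So this version always halts, and the polynomial bound is preserved.

The argument does not settle the question raised in [7] of whether random-PExact is stronger than Exact without the assumption of Section 4. That assumption is used only to find the first mislabeled example during a replay.
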